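# An Arcsine Law for the Navier–Stokes Forecasting Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven forecasting learns the map that sends the observed part of a trajectory on $[0,T]$ to its continuation on $[T,T+\tau]$. For ordinary differential equations, Calvello, Carlson, Kovachki, Manta and Stuart construct this map under an observability-rank condition, which makes it locally Lipschitz. They ask for a corresponding analysis of the Navier–Stokes equations. We determine how much regularity such an analysis can deliver when finitely many Fourier modes are observed. The map exists, but near the rest state of the unforced equations it is not Lipschitz for any window or any number of modes. For almost every forcing amplitude, and on every ball of initial conditions, its best Hölder exponent tends to

$$\frac2\pi\arcsin\frac{T}{T+\tau}$$

as $T,\tau\to0$ with fixed ratio. On almost every three-dimensional box, this is the exact local exponent for all $T$ and $\tau$, at rest and at almost every multiple of a given steady profile. Model-free analytic continuation attains the same exponent, so neither training data nor knowledge of the equations improves it.

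## 1. Introduction

A learned forecast can be only as robust as the map it approximates. We quantify this limitation for incompressible flow. Consider the periodic Navier–Stokes equations in dimension $d\in\{2,3\}$,

$$\dot u+Au+B(u,u)=f,\qquad u(0)=u_0. \tag{1.1}$$

The observed variable $p=Pu$ consists of the Fourier modes with $|k|\le N$. The *forecasting map* is

$$\Psi_F^\dagger:\ p|_{[0,T]}\mapsto p|_{[T,T+\tau]} .$$

We address two questions: (i) whether $\Psi_F^\dagger$ is Lipschitz once $N$ and $T$ are large enough; (ii) if not, what its best Hölder exponent is.

### 1.1. Context and Literature Review

The pathspace formulation of forecasting is due to Calvello, Carlson, Kovachki, Manta and Stuart [1]. They treat finite-dimensional systems in which finitely many derivatives of $p$ determine the state through the inverse function theorem. They prove that $\Psi_F^\dagger$ is continuous and can be approximated by neural operators. Their map is a bounded linear operator on a space of differentiable paths followed by $C^1$ maps, so it is also locally Lipschitz. They list the Navier–Stokes equations and noisy observations among the directions left open.

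For two-dimensional flow, sufficiently many modes determine the solution asymptotically [2, 3], and this underlies continuous data assimilation [4]. With data accurate to $\delta$ on a window of length $T$, that approach gives errors of the form $C\delta+Ce^{-cT}$. Liu and Xiu [5] build finite-memory models with a similar remainder. Such bounds give no modulus of continuity at fixed $T$. Nickl and Titi [6] obtain logarithmic stability for a different problem, the recovery of $u_0$ from the whole velocity field at later times.

The closest sharp results concern extrapolation in classes of analytic functions [7]. In particular, Brown and Grabovsky [8] found the exponent

$$\alpha_*(T,\tau)=\frac2\pi\arcsin\frac{T}{T+\tau} \tag{1.2}$$

for completely monotone functions. Their decay rates may fill a continuum, and their signals obey no evolution equation. We show that the same exponent is sharp for one fixed, fully known equation with discrete spectrum. We know of no earlier lower bound of this kind for (1.1). The effect is nonlinear: for the Stokes equations, $p$ solves a closed linear system.

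### 1.2. Contributions and Outline

The following results hold for every $N$.

**(C1)** For $f=0$, rescaled differences of observed paths near rest approximate every smooth path. Hence $\Psi_F^\dagger$ is not Lipschitz for any $T$ and $\tau$, however many derivatives of the input are used (Theorem 3.5).

**(C2)** For every forcing profile and almost every amplitude, the best Hölder exponent on every ball tends to (1.2) for short windows. This includes the standard tori $\mathbb T^2$ and $\mathbb T^3$ (Theorem 5.1).

**(C3)** On almost every three-dimensional box, (1.2) is the exact local exponent for all $T$ and $\tau$, at rest and at almost every multiple of a given steady profile (Theorem 5.2).

**(C4)** These exponents limit the accuracy of every forecaster under noise and force the Lipschitz constants of accurate approximations to diverge (Corollary 5.4). For $\tau=T$ the exponent is $1/3$, so each digit of forecast costs three digits of data.

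Section 2 proves existence of the map and the Hölder estimate. Section 3 constructs signals from unobserved modes. Section 4 introduces the determinant on which the lower bounds rest, and Section 5 proves the main theorems. Section 6 describes what remains open. A counting argument is placed in Appendix A.

### 1.3. Key Pre-Existing Techniques

Time analyticity of (1.1) is classical [9], and Section 2 is a routine consequence of it. Generating low modes from pairs of high modes is familiar from norm inflation [10, 11]. Müntz's theorem is a known obstruction in parabolic control [12]. Pigeonhole proofs of instability were developed for inverse problems in [13, 14]. The use of subharmonicity in a parameter to transport an exponential lower bound goes back to Herman [15].

The difficulty here is that the sharp exponent requires cancellation to exponential accuracy, far below the size of the higher nonlinear terms. We do not cancel those terms one by one. Instead we show that the Taylor coefficients of the observed paths fill a set of almost the largest volume that analyticity permits. Such a set must contain a nearly extremal pair. The volume is controlled by one Jacobian determinant, which can be estimated near rest and then continued to other states and forces.

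### 1.4. Notation

The box is $\prod_{i=1}^d\mathbb R/(2\pi\beta_i^{-1/2}\mathbb Z)$, with wavevector lattice $\Gamma=\prod_i\beta_i^{1/2}\mathbb Z$. Fix $\sigma\ge2$. Let $X$ be the space of real, mean-zero, divergence-free $H^\sigma$ fields, with norm $\|\cdot\|$ and complexification $X_{\mathbb C}$. Balls in these spaces are written $\mathcal B(u,r)$ and $\mathcal B_{\mathbb C}(u,r)$.

The set of observed wavevectors $\mathcal K=\{k\in\Gamma:0<|k|\le N\}$ is assumed nonempty. We put $D=\dim PX$ and give $PX$ the normalized $L^2$ norm $|\cdot|$. The supremum of $|y|$ on a set $E$ is $\|y\|_E$. Constants may depend on the box, $N$ and $\sigma$.

### 1.5. Dynamical System Setup

We scale the viscosity to one. Then $A=-\Delta$ and $B(u,v)=\frac12\mathbb P\nabla\cdot(u\otimes v+v\otimes u)$, where $\mathbb P$ is the Leray projection. The force $f\in X$ is independent of time. We write $p(t;u_0,f)$ for the observed path and $\mathsf Dp$ for its derivative in $u_0$.

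**Assumption 1.1 (Box).** The box is either *standard*, meaning that all $\beta_i=1$, or *Diophantine*, meaning that $|\beta\cdot j|\ge c|j|^{-C}$ for some $c,C>0$ and all $j\in\mathbb Z^d\setminus\{0\}$.

Almost every box is Diophantine, and so is the box with $\beta=(1,\sqrt2,\sqrt3)$.

**Definition 1.2 (Forecasting Exponent).** Let $I\subset X$ be a set of initial conditions whose solutions exist and are uniformly bounded on $[0,T+\tau]$. Define $\alpha(I,T,\tau)$ to be the supremum of those $\gamma\in[0,1]$ for which some $C$ satisfies

$$\|p-p'\|_{[T,T+\tau]}\le C\|p-p'\|_{[0,T]}^{\gamma} \tag{1.3}$$

for all observed paths $p,p'$ issued from $I$.

## 2. Existence of the Forecasting Map

We first extend solutions to complex time. Let $\Omega_\rho=\{t:\operatorname{Re}(1/t)>1/\rho\}$. This is the disc with diameter $(0,\rho)$, and it exhausts the right half-plane as $\rho\to\infty$.

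**Lemma 2.1 (Complex Time).** *Let $R>0$.*

*(a) There is $\rho>0$ such that, for $u_0,f\in\mathcal B_{\mathbb C}(0,R)$ and $t\in\Omega_\rho$, the solution is holomorphic in $(t,u_0,f)$ and has norm at most $2R$. For real $t\in(0,\rho)$ it satisfies $\|u(t)-e^{-tA}u_0\|\le C_R\sqrt t$.*

*(b) For every $\rho>0$ there are $r,C>0$ such that, for $\bar u\in\mathcal B_{\mathbb C}(0,R)$ and $v(0)\in\mathcal B_{\mathbb C}(0,r)$, the solution of*

$$\dot v+Av+2B(\bar u,v)+B(v,v)=0$$

*is holomorphic in $(t,\bar u,v(0))$ for $t\in\Omega_\rho$, with $\|v(t)\|\le C\|v(0)\|$.*

*Proof.* Since $H^\sigma$ is an algebra, $\|e^{-tA}B(u,v)\|\le C(\operatorname{Re}t)^{-1/2}\|u\|\|v\|$. Put $\chi(t)=|t|^2/\operatorname{Re}t$, so that $|t|\le\chi(t)<\rho$ on $\Omega_\rho$. The Duhamel integral of $B(u,v)$ along the segment from $0$ to $t$ has norm at most

$$C\chi(t)^{1/2}\int_0^1(1-\theta)^{-1/2}\|u(\theta t)\|\,\|v(\theta t)\|\,d\theta .$$

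For small $\rho$, the contraction principle in the space of bounded holomorphic functions on $\Omega_\rho$ gives (a).

For (b), use the norm $\sup_t e^{-\kappa\chi(t)}\|v(t)\|$. Since $\chi(\theta t)=\theta\chi(t)$, the linear Duhamel term has operator norm at most $2CR\sqrt{\pi/\kappa}$. Take $\kappa$ large and then $r$ small. In both cases the Picard iterates are polynomials in the data and converge uniformly, which gives joint holomorphy. ∎

Observed paths are therefore real analytic for $t>0$. So $\Psi_F^\dagger$ is well defined for as long as the solutions exist, with no observability assumption. The quantitative version is as follows.

**Proposition 2.2 (Hölder Estimate).** *Let $y$ be holomorphic on $\Omega_\rho$ with $|y|\le K$, and let $T+\tau<\rho$. Then*

$$\|y\|_{[T,T+\tau]}\le K^{1-\alpha_\rho}\|y\|_{(0,T]}^{\alpha_\rho},\qquad \alpha_\rho=\frac2\pi\arcsin\frac{T(\rho-T-\tau)}{(T+\tau)(\rho-T)} .$$

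*Proof.* Define $t$ as a function of $\xi$ by $\sin\xi=(1/t-1/\rho)/(1/T-1/\rho)$. This sends the strip $0<\operatorname{Re}\xi\le\pi/2$ into $\Omega_\rho$, and its right edge into $(0,T]$. The interval $[T,T+\tau]$ corresponds to $\pi\alpha_\rho/2\le\xi\le\pi/2$. Apply the three-lines theorem. ∎

## 3. Signals Generated by Unobserved Modes

In this section $f=0$. Subsections 3.1 and 3.2 show that a small, unobserved background flow can convert suitable perturbations into pure exponentials in the observed modes. Subsection 3.3 counts the available decay rates, and Subsection 3.4 proves (C1).

**Definition 3.1 (Realizable Rates).** Let $\mathcal E_k\subset(0,\Lambda]$, $k\in\mathcal K$, be finite sets depending on a large parameter $\Lambda$. The family is *realizable* if there are $\nu\in\{1,2\}$ and an $X_{\mathbb C}$-valued polynomial $U(z)$, with $U(0)=0$, having the following property. For every $k\in\mathcal K$, $\lambda\in\mathcal E_k$ and unit vector $\mathbf v\perp k$, some $X_{\mathbb C}$-valued polynomial $w(z)$ satisfies

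$$\mathsf Dp(t;U(z),0)\,w(z)=z^\nu e^{-\lambda t}\,\mathbf v\,e^{\mathrm ik\cdot x}+O(z^{\nu+1}). \tag{3.1}$$

The polynomials must have degree at most two and coefficients of norm at most $\Lambda^{O(1)}$. The remainder need not be uniform in $\Lambda$.

The same background $U$ must serve for all rates. To arrange this, fix an integer $M$ with $M\min_i\beta_i^{1/2}>2N$. Then $k\in\mathcal K$ is the only observed wavevector in $k+M\Gamma$.

### 3.1. Quadratic Interactions

Let $\mathcal L$ consist of those $l\in M\Gamma$ with positive coordinates such that

$$|l\wedge k|\ge1,\qquad \big||l+k|^2-|l|^2\big|\ge1\qquad\text{for all }k\in\mathcal K .$$

Put $\lambda_k(l)=|l|^2+|l+k|^2$.

**Lemma 3.2.** *The sets $\mathcal E_k=\lambda_k(\mathcal L)\cap(0,\Lambda]$ are realizable with $\nu=1$. All fields involved are trigonometric polynomials, and $U(z)$ is real for real $z$.*

*Proof.* For $l\in\mathcal L$ choose a real unit vector $\mathbf a_l\perp l$ with $|\mathbf a_l\cdot k|\ge c|l\wedge k|/|l|$ for all $k\in\mathcal K$. This is automatic for $d=2$. For $d=3$ it amounts to avoiding finitely many short arcs of a circle. Set

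$$U(z)=2z\sum_{l\in\mathcal L,\ |l|^2\le\Lambda}\mathbf a_l\cos(l\cdot x).$$

Fix $k$, $l$ and $\mathbf v$, and write $\lambda=\lambda_k(l)$ and $\mathbf a=\mathbf a_l$. Define

$$\mathbf g=\mathrm i(|k|^2-\lambda)\mathbf v,\qquad \theta=\frac{-2\,\mathbf g\cdot(l+k)}{|l+k|^2-|l|^2},\qquad \mathbf b=\frac1{k\cdot\mathbf a}\Big(\mathbf g+\theta k-\frac{\theta|k|^2}{2\,k\cdot\mathbf a}\,\mathbf a\Big).$$

Substitution gives $\mathbf b\cdot(l+k)=0$ and $(k\cdot\mathbf a)\mathbf b+(k\cdot\mathbf b)\mathbf a=\mathbf g+\theta k$. Also $|\mathbf b|\le\Lambda^{O(1)}$. Take

$$w(z)=\mathbf b\,e^{\mathrm i(l+k)\cdot x}+z\,\mathbf v\,e^{\mathrm ik\cdot x}.$$

At order $z^0$, the solution of the linearized equation is unobserved. At order $z$, its source has wavevectors $l+k\pm l'$ with $l'\in\mathcal L$, and only $l+k-l$ is observed. The coefficient $y$ of that mode solves

$$\dot y+|k|^2y=-\mathrm i\,\mathbf g\,e^{-\lambda t},\qquad y(0)=\mathbf v .$$

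Hence $y=e^{-\lambda t}\mathbf v$. ∎

### 3.2. Cubic Interactions

On the standard two-dimensional torus, the rates $\lambda_k(l)$ form a set of integers of density zero. This is too sparse for (C2), so on that torus we also use cubic interactions. For positive integers $i,\phi,j$ put

$$l_1=-M(2i+1,2\phi),\qquad l_2=-M(0,2j+1),\qquad l_3=k-l_1-l_2,$$

and let $\lambda_k(i,\phi,j)=|l_1|^2+|l_2|^2+|l_3|^2$.

**Lemma 3.3.** *On the standard two-dimensional torus there are nonzero polynomials $Z_k$ in three variables, independent of $\Lambda$, with the following property. For any integers $Y\le\sqrt\Lambda$ and $\phi_1,\dots,\phi_Y\in[1,Y]$, the sets*

$$\mathcal E_k=\{\lambda_k(i,\phi_i,j):\ 1\le i\le Y,\ 1\le j\le\sqrt\Lambda,\ Z_k(i,\phi_i,j)\ne0\}\cap(0,\Lambda]$$

*are realizable with $\nu=2$.*

*Proof.* The Fourier coefficients of the vorticity satisfy

$$\dot\omega_k+|k|^2\omega_k=\frac12\sum_{l+l'=k}\Upsilon(l,l')\,\omega_l\omega_{l'},\qquad \Upsilon(l,l')=(l\wedge l')\big(|l'|^{-2}-|l|^{-2}\big).$$

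Given amplitudes $\xi_l$ on a finite set of pairwise non-orthogonal wavevectors, the expression

$$\sum_l\xi_le^{\mathrm il\cdot x-|l|^2t}+\frac12\sum_{l,l'}\frac{\Upsilon(l,l')}{2\,l\cdot l'}\,\xi_l\xi_{l'}\,e^{\mathrm i(l+l')\cdot x-(|l|^2+|l'|^2)t} \tag{3.2}$$

solves the equation through second order. Use its value at $t=0$ as initial vorticity. The cubic term of the solution then starts from zero. For distinct $l_1,l_2,l_3$, the coefficient of $\xi_{l_1}\xi_{l_2}\xi_{l_3}$ in its source is $\Sigma\,e^{\mathrm ik\cdot x-\lambda t}$, where $k=l_1+l_2+l_3$, $\lambda=|l_1|^2+|l_2|^2+|l_3|^2$ and

$$\Sigma=\sum_{\rm cyclic}\frac{\Upsilon(l_1,l_2)\,\Upsilon(l_1+l_2,l_3)}{2\,l_1\cdot l_2}.$$

Call the vectors $-M(2i+1,2\phi_i)$ and $-M(0,2j+1)$, in the stated ranges, *carriers*. Let $U(z)$ be the initial velocity obtained by giving every carrier amplitude $z$. Now fix $k,i,j$, adjoin $l_3$, and differentiate in $\xi_{l_3}$ at zero. Formula (3.2) applies because the carriers have positive inner products with one another and negative inner products with $l_3$.

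Through order $z^2$, the wavevectors in this derivative are sums of $l_3$ and at most two carriers. Such a sum is observed only if those carriers add up to $l_1+l_2$. After division by $M$, parity forces one carrier of each type. The first coordinate then determines $i$, and the second determines $j$. The observed vorticity response is therefore

$$z^2\,\frac{\Sigma}{|k|^2-\lambda}\big(e^{-\lambda t}-e^{-|k|^2t}\big)e^{\mathrm ik\cdot x}+O(z^3).$$

The number $\Sigma$ is rational with denominator at most $\Lambda^{O(1)}$. If $\Sigma\ne0$, multiply the derivative of the initial velocity by a suitable scalar of size at most $\Lambda^{O(1)}$, and add $z^2\mathbf v e^{\mathrm ik\cdot x}$. This gives $w(z)$ satisfying (3.1).

Finally, regard $\Sigma$ as a rational function of $(i,\phi,j)$. Its first summand has a pole along $\phi=0$, because $l_1\cdot l_2$ vanishes on that plane and neither factor of the numerator vanishes identically there. No other denominator vanishes identically on that plane. Thus $\Sigma\not\equiv0$, and we let $Z_k$ be its numerator. ∎

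### 3.3. Density of the Decay Rates

The following lemma is proved in Appendix A.

**Lemma 3.4.** *(a) For each $k$, the sum of $1/\lambda$ over the distinct values $\lambda\in\lambda_k(\mathcal L)$ diverges.*

*(b) Fix $\eta\in(0,1)$, and split $[0,\Lambda)$ into $\lceil\Lambda^{1/4}\rceil$ half-open blocks of equal length $H$. For large $\Lambda$ there is a realizable family such that, for each $k$:*

- *distinct points of $\mathcal E_k$ differ by at least $\Lambda^{-O(1)}$;*
- *all but a fraction $3\eta$ of the blocks contain at least $\mu H$ points of $\mathcal E_k$.*

*Here $\mu=c\eta^3$, with $c>0$ independent of $\eta$. On a three-dimensional Diophantine box, any fixed $\mu$ is allowed.*

### 3.4. Failure of Lipschitz Continuity

**Theorem 3.5 (No Lipschitz Forecasting Map).** *Let $f=0$, $T,\tau>0$ and $\ell\in\mathbb Z_{\ge0}$, and let $I$ be any ball about the origin. For every $y\in C^\ell([0,T+\tau];PX)$ and $\varepsilon>0$ there are $c>0$ and observed paths $p,p'$, issued from trigonometric polynomials in $I$, such that*

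$$\|c(p-p')-y\|_{C^\ell}<\varepsilon .$$

*In particular, $\Psi_F^\dagger$ is not Lipschitz from $C^\ell([0,T])$ to $C([T,T+\tau])$.*

*Proof.* The functions $e^{-\lambda t}$, $\lambda\in\lambda_k(\mathcal L)$, span a dense subspace of $C^\ell([0,T+\tau];\mathbb C)$, by the usual Müntz argument. Indeed, suppose a continuous functional $\varphi$ annihilates them. Then $(1+\lambda)^{-\ell}\varphi(e^{-\lambda t})$ is bounded and holomorphic for $\operatorname{Re}\lambda>0$. By Lemma 3.4(a) its zeros violate the Blaschke condition, so it vanishes. Thus $\varphi$ annihilates all exponentials, hence all polynomials, and $\varphi=0$.

Approximate $y$ by a finite linear combination $y_0$ of the signals $e^{-\lambda t}\mathbf v e^{\mathrm ik\cdot x}$. Take $\Lambda$ larger than all rates that occur. Lemma 3.2, linearity and passage to real parts give, for real $z$, a real $w(z)$ with

$$\mathsf Dp(\cdot\,;U(z),0)\,w(z)=z\operatorname{Re}y_0+O(z^2).$$

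All these data lie in a finite-dimensional space of trigonometric polynomials. Near the origin of that space, $p$ depends holomorphically on the data with values in $C^\ell$. This follows from Lemma 2.1(b) with $\sigma+2\ell$ in place of $\sigma$, using (1.1) to express time derivatives. Take $z>0$ small and approximate the derivative by a difference quotient.

For the last assertion, choose $y\ne0$ vanishing on $[0,T]$. ∎

## 4. The Observability Determinant

Theorem 3.5 gives no control of $c$, so it gives no exponent. We now make the construction quantitative. Subsection 4.1 defines a determinant, Subsection 4.2 bounds it from below near rest, and Subsection 4.3 turns such a bound into nearly extremal pairs of solutions.

### 4.1. Determinant Setup

Fix a time $t_*>0$ and put $\zeta=(t-t_*)/(t+t_*)$. This maps the right half-plane onto the unit disc. If $t_*\le\rho/2$, the image of $\Omega_\rho$ contains the disc $|\zeta|\le e^{-3t_*/\rho}$.

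Let $m=Dn$. Let $\mathcal T_ny\in\mathbb C^m$ list the first $n$ Taylor coefficients of a path $y$ at $\zeta=0$, in a real orthonormal basis of $PX$. For directions $w_1,\dots,w_m$ define

$$J_n(u,f)=\det\big[\mathcal T_n\,\mathsf Dp(\cdot\,;u,f)\,w_j\big]_{j=1}^m .$$

Up to an invertible triangular change of rows, this is a Jacobian of $n$ successive time derivatives of $p$ at $t_*$. The rank condition in [1] asks that such a Jacobian be injective. We use quantitative surjectivity instead.

The directions are *admissible* if they are real and have norm at most one. Suppose they are admissible, $t_*\le\rho/2$, and $p$ is holomorphic and bounded by $K$ on $\Omega_\rho\times\mathcal B_{\mathbb C}(u,r)$. Cauchy's estimates bound each entry by $(K/r)e^{3nt_*/\rho}$. Therefore

$$\log|J_n(u,f)|\le 3Dn^2\,t_*/\rho+O_{K,r}(n\log n). \tag{4.1}$$

We transport lower bounds with the following standard fact.

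**Lemma 4.1.** *Let $F$ be holomorphic on $|z|<2$, with $|F|\le e^{L}$ throughout and $|F(z_0)|\ge e^{-L}$ for some $|z_0|\le1$. Then $\int_{-1}^1\big|\log|F(x)|\big|\,dx\le CL$, where $C$ is absolute.*

*Proof.* The function $L-\log|F|$ is nonnegative and superharmonic. It is the sum of a nonnegative harmonic function and of Green functions $\mathcal G(\cdot,z')$ over the zeros $z'$ of $F$. The Green functions satisfy

$$\int_{-1}^1\mathcal G(x,z')\,dx\le C(2-|z'|)\le C'\mathcal G(z_0,z').$$

Together with Harnack's inequality, this bounds the integral of $L-\log|F|$ by a constant times its value at $z_0$. That value is at most $2L$. ∎

### 4.2. Lower Bound Near Rest

**Proposition 4.2.** *There is $C$ such that, for every sufficiently small $t_*$, there are $u_n\to0$ in $X$ and admissible directions with*

$$|J_n(u_n,0)|\ge\exp(-Ct_*^{1/4}n^2)\qquad\text{for all large }n .$$

*On a three-dimensional Diophantine box, with $t_*=1$, the right side may be replaced by $\exp(-o(n^2))$.*

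*Proof.* **Step 1: pure exponentials.** If $x=2t_*\lambda$, then $e^{-\lambda t}=e^{-x/2}\exp(-x\zeta/(1-\zeta))$. Its $j$th Taylor coefficient is $e^{-x/2}$ times a polynomial in $x$ with leading term $(-x)^j/j!$. The coefficient determinant of $n$ such exponentials therefore has modulus

$$V(x_1,\dots,x_n)=e^{-\sum_ix_i/2}\ \frac{\prod_{i<j}|x_i-x_j|}{\prod_{j<n}j!}.$$

Let $x_1<\dots<x_n$ be the zeros of the $n$th Laguerre polynomial. They lie in $(0,5n)$ for large $n$, their sum is $n^2$, and $\prod_{i<j}(x_i-x_j)^2=\prod_{j=1}^nj^{2j-1}$ [16, §§5.1, 6.31, 6.71]. Since $j!\le e\,j^{j+1/2}e^{-j}$,

$$V(x_1,\dots,x_n)^2=\prod_{j=1}^n\frac{e^{1-2j}j^{2j+1}}{(j!)^2}\ge e^{-n}.$$

**Step 2: realizable rates.** Apply Lemma 3.4(b) with $\Lambda=4n/t_*$. Put $h=4t_*/\mu$, and suppose that $h\le1$ and $\eta\le1/24$. Fix $k$, and call a block *good* if it contains at least $\mu H$ rates. In the variable $x$, the blocks partition $[0,8n)$, and those that are not good have total length at most $24\eta n$.

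Choose $\xi_i$ in a good block so that the good part of $[0,\xi_i]$ has length $x_i+hi$. Then

$$\xi_j-\xi_i\ge x_j-x_i+h(j-i)\quad(i<j),\qquad \xi_i\le x_i+(h+24\eta)n .$$

Hence $\log V(\xi)\ge-(h/2+12\eta)n^2-n/2$.

A good block contains at most $2t_*H/h+1\le\mu H$ of the $\xi_i$. We may therefore move them to distinct points of $2t_*\mathcal E_k$ within their own blocks. Each moves by $O(n^{3/4})$, with three effects on $V$:

- the sum of the points changes by $O(n^{7/4})$;
- each difference with $|i-j|\ge n^{7/8}$ changes by a factor $1+O(n^{-1/8})$;
- each of the other $O(n^{15/8})$ differences changes by a factor of at least $n^{-O(1)}$.

The selected rates thus satisfy

$$\log V\ge-(h/2+12\eta)n^2-o(n^2). \tag{4.2}$$

**Step 3: the nonlinear equation.** For each $k$, use these $n$ rates and an orthonormal basis of $k^\perp$. This gives $m$ directions $w(z)$ from Definition 3.1. By (3.1), the corresponding determinant satisfies

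$$J_n(U(z),0)=J^0z^{\nu m}+O(z^{\nu m+1}),$$

where $|J^0|$ is a product of $D$ factors $V$, each obeying (4.2).

On a disc $|z|\le n^{-C}$ we have $\|U(z)\|\le1/n$, and the determinant is holomorphic there by Lemma 2.1(b). Cauchy's inequality gives a boundary point at which its modulus is at least $n^{-C\nu m}|J^0|$. Fix that $z$ and put $u=U(z)$. Normalize the directions, and use multilinearity to replace each by its real or imaginary part. These operations cost a factor $e^{-O(n\log n)}$ and produce admissible directions.

By (4.1) and Lemma 2.1(b), in which $\rho$ is arbitrary, the function $z'\mapsto J_n(\operatorname{Re}u+z'\operatorname{Im}u,0)$ has modulus at most $e^{o(n^2)}$ on $|z'|<2$. Lemma 4.1 with $z_0=\mathrm i$ gives a real $u_n$, of norm at most $2/n$, such that

$$\log|J_n(u_n,0)|\ge-C(h+\eta)n^2\qquad\text{for large }n.$$

In general take $\eta=t_*^{1/4}$, which gives $h=O(t_*^{1/4})$. On a three-dimensional Diophantine box with $t_*=1$, both $\eta$ and $h$ can be arbitrarily small. A diagonal choice gives the last assertion. ∎

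### 4.3. From Determinants to Unstable Pairs

**Proposition 4.3.** *Let $0<a<b<b'$ and $\frac2\pi\arcsin(b/b')<\gamma\le1$. There is $\epsilon\in(0,\frac12]$, depending only on $a,b,b',\gamma,D$, with the following property.*

*Fix $f\in X$ and positive $t_*,\rho,r,K$ with $t_*\le\epsilon\rho$. Suppose that, for infinitely many $n$, there are $u_n\in X$ and admissible directions such that:*

- *$p$ is holomorphic and bounded by $K$ on $\Omega_\rho\times\mathcal B_{\mathbb C}(u_n,r)$;*
- *$|J_n(u_n,f)|\ge e^{-\epsilon n^2}$.*

*Then, along these $n$, there are pairs of observed paths issued from $\mathcal B(u_n,r)$ whose differences $y_n$ satisfy*

$$\|y_n\|_{[bt_*,\,b't_*]}\Big/\|y_n\|_{[at_*,\,bt_*]}^{\gamma}\longrightarrow\infty .$$

*Proof.* **Step 1: a subspace of nearly extremal signals.** Measure time in units of $t_*$, and set

$$F(t)=e^{-L}\cosh\Big(\frac{2L}\pi\arccos\frac bt\Big).$$

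Because $\cosh$ is even, $F$ is holomorphic in the whole right half-plane. It is real on the positive axis and satisfies

$$|F|\le1,\qquad \|F\|_{(0,b]}\le e^{-L},\qquad F(b')\ge\tfrac12\exp\Big(-\frac{2L}\pi\arcsin\frac b{b'}\Big).$$

Fix $L$ so large that $\delta_0=2e^{-L}<1$ and $F(b')>\delta_0^\gamma$. Let $G$ be a sufficiently high Fejér mean of the Taylor series of $F$ in $\zeta$. It is a real polynomial, bounded by one on the unit disc. Moreover,

$$|G|\le\delta_0\ \text{ on }E=\zeta([a,b]),\qquad |G|\ge\delta_1>\delta_0^\gamma\ \text{ on }E',$$

for some $\delta_1$ and some nondegenerate closed interval $E'\subset\zeta([b,b'])$.

Choose $\varrho<1$ with $E\cup E'\subset[-\varrho,\varrho]$. For a polynomial $Q$, let $\|Q\|$ be its maximum on the unit disc. The Bernstein–Walsh inequality gives $C_0>1$ with $\|Q\|_{E'}\ge C_0^{-\deg Q}\|Q\|$. Choose $\kappa>0$ and then $\theta\in(0,\frac12)$ such that

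$$\kappa\deg G\le\tfrac12,\qquad \delta_0^\kappa>\varrho,\qquad C_0^\theta<(\delta_1/\delta_0^\gamma)^\kappa. \tag{4.3}$$

Put $n_1=\lfloor\kappa n\rfloor$ and $n_2=\lfloor\theta n\rfloor$, and fix a unit vector $\mathbf e\in PX$. Identifying polynomials with their coefficients, define

$$W=\{G^{n_1}Q\,\mathbf e:\ Q\text{ real},\ \deg Q<n_2\}\subset\mathbb R^m .$$

This subspace has dimension $n_2$.

**Step 2: the volume of the attainable coefficients.** For $c$ in the unit polydisc of $\mathbb C^m$, let

$$\Phi(c)=\mathcal T_n\,p\Big(\cdot\,;u_n+\frac rm\sum_jc_jw_j,\ f\Big).$$

This map is real for real $c$, and its components are bounded by $Ke^{3\epsilon n}$. Let $\Pi$ be its Taylor polynomial of degree $n^2$. On the cube $\mathcal Q=[-\frac12,\frac12]^m$, the components of $\Phi-\Pi$ are at most $Ke^{3\epsilon n}2^{-n^2}$.

The polynomial $\det\mathsf D\Pi$ has degree at most $mn^2$, and its modulus at zero is at least $(r/m)^me^{-\epsilon n^2}$. By Markov's inequality, its modulus is at least half of its maximum over $\mathcal Q$ on some subcube of side $n^{-O(1)}$. By Bézout's theorem, every point has at most $n^{2m}$ nondegenerate preimages under $\Pi$. The area formula now gives

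$$\operatorname{vol}\Pi(\mathcal Q)\ge e^{-\epsilon n^2-O(n\log n)} .$$

The projection of $\Pi(\mathcal Q)$ onto $W^\perp$ has volume at most $e^{3D\epsilon n^2+O(n\log n)}$. By Fubini's theorem, some slice parallel to $W$ has $n_2$-dimensional volume at least $e^{-4D\epsilon n^2-O(n\log n)}$. For large $n$, its diameter is at least $e^{-5D\epsilon n/\theta}$. Hence there are $c,c'\in\mathcal Q$ with

$$\Pi(c)-\Pi(c')=G^{n_1}Q\,\mathbf e,\qquad \|Q\|\ge e^{-5D\epsilon n/\theta}. \tag{4.4}$$

The last inequality uses Parseval's identity and $|G|\le1$.

**Step 3: comparison of the paths.** Let $y_n$ be the difference of the exact observed paths belonging to $c$ and $c'$. Summing the Taylor tail gives

$$y_n=G^{n_1}Q\,\mathbf e+O\big((\varrho e^{3\epsilon})^n\big)\qquad\text{on }[-\varrho,\varrho].$$

For small $\epsilon$, (4.3) and (4.4) show that the error is $o(\delta_0^{n_1}\|Q\|)$. Also $\delta_1^\kappa C_0^{-\theta}>\delta_0^\kappa$. Thus, for large $n$,

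$$\|y_n\|_E\le2\delta_0^{n_1}\|Q\|,\qquad \|y_n\|_{E'}\ge\tfrac12\delta_1^{n_1}C_0^{-n_2}\|Q\| .$$

The ratio in the statement is therefore at least

$$\tfrac14(\delta_1/\delta_0^\gamma)^{n_1}C_0^{-n_2}e^{-5D\epsilon n/\theta}.$$

By (4.3), this tends to infinity if $\epsilon$ is small enough. ∎

## 5. The Sharp Exponent of the Forecasting Map

We now transport Proposition 4.2 to other forces and states, and apply Proposition 4.3 there.

### 5.1. Short Windows at Every State

**Theorem 5.1 (Arcsine Law on Every Ball).** *Let $d\in\{2,3\}$, let the box be standard or Diophantine, and let $f\in X$. For $s=0$ and for almost every $s\in\mathbb R$, equation (1.1) with force $sf$ has the following property. For every $N$, every ball $I\subset X$ and every $\vartheta>0$,*

$$\lim_{T\to0}\alpha(I,T,\vartheta T)=\frac2\pi\arcsin\frac1{1+\vartheta}.$$

*Proof.* Lemma 2.1(a) and Proposition 2.2 show that the lower limit is at least the stated value. For the upper limit we may fix $N$, since there are only countably many projections $P$.

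**Step 1: changing the force.** For each large $j$, take $t_*=t_j=2^{-j}$. Let $u_{j,n}$ and the directions be given by Proposition 4.2, and define

$$g_j(s)=\liminf_{n\to\infty}\ n^{-2}\,\big|\log|J_n(u_{j,n},sf)|\big| .$$

Fix $S>0$. Lemma 2.1(a) supplies one $\rho$ for all complex $|s|<2S$ and all data of norm less than two. Apply (4.1) and Lemma 4.1 to $z\mapsto J_n(u_{j,n},Szf)$, with $z_0=0$. Fatou's lemma gives

$$\int_{-S}^Sg_j(s)\,ds\le C_S\,2^{-j/4}\qquad\text{for large }j.$$

These bounds are summable, so $g_j(s)\to0$ for almost every $s$. The same holds at $s=0$, directly from Proposition 4.2 and (4.1). Fix such an $s$.

**Step 2: changing the state.** Let $I=\mathcal B(u_*,r)$. Apply (4.1) and Lemma 4.1 to

$$z\mapsto J_n\big(u_*+z(u_{j,n}-u_*),\,sf\big),$$

with $z_0=1$. Averaging over a short real interval about zero gives, for infinitely many $n$, points $\tilde u_{j,n}\in\mathcal B(u_*,r/4)$ with

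$$|J_n(\tilde u_{j,n},sf)|\ge\exp\big(-C(g_j(s)+t_j)n^2\big).$$

Here $C$ depends on $I$ and $sf$, but not on $j$. So, for any fixed $a,b,b',\gamma$ as in Proposition 4.3, the hypotheses of that proposition hold with radius $r/4$ for all large $j$.

**Step 3: placing the windows.** The resulting pairs start in $\mathcal B(u_*,r/2)$. By Lemma 2.1(a), they lie in $I$ at time $at_j$ when $j$ is large. Restart them at that time. Then (1.3) fails with exponent $\gamma$ whenever

$$T\le(b-a)t_j,\qquad T+\tau\ge(b'-a)t_j. \tag{5.1}$$

Since the paths are bounded, it also fails with every larger exponent.

Fix $\gamma\in\big(\frac2\pi\arcsin\frac1{1+\vartheta},\,1\big]$. For $\kappa\in[1,2]$ take $b=\kappa+2a$ and $b'=(1+\vartheta)\kappa$, with $a$ small enough for Proposition 4.3. With $\tau=\vartheta T$, condition (5.1) holds whenever $T/t_j$ lies in a neighbourhood of $\kappa$. Finitely many such neighbourhoods cover $[1,2]$. Hence $\alpha(I,T,\vartheta T)\le\gamma$ for all small $T$. ∎

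### 5.2. Arbitrary Windows at Steady States

For a smooth $\bar u\in X$, let $f_s=sA\bar u+s^2B(\bar u,\bar u)$. This is the force for which $s\bar u$ is stationary. Kolmogorov and Beltrami flows are examples.

**Theorem 5.2 (Arcsine Law for All Windows).** *Let the box be three-dimensional and Diophantine. For $s=0$ and for almost every $s\in\mathbb R$, equation (1.1) with force $f_s$ satisfies*

$$\lim_{r\to0}\alpha\big(\mathcal B(s\bar u,r),T,\tau\big)=\frac2\pi\arcsin\frac T{T+\tau}$$

*for every $N$ and all $T,\tau>0$.*

*Proof.* As $r\to0$, Lemma 2.1(b) allows $\rho\to\infty$ in Proposition 2.2. So the limit is at least $\alpha_*(T,\tau)$.

Fix $N$, take $t_*=1$, and let $u_n\to0$ be given by the second part of Proposition 4.2. By Lemma 2.1(b) and (4.1), with $\rho$ arbitrarily large,

$$\log|J_n(s\bar u+u_n,f_s)|\le o(n^2)$$

uniformly on bounded sets of complex $s$. At $s=0$ the left side is at least $-o(n^2)$. Lemma 4.1 and Fatou's lemma therefore give

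$$\liminf_{n\to\infty}\ n^{-2}\big|\log|J_n(s\bar u+u_n,f_s)|\big|=0$$

for almost every real $s$. This also holds for $s=0$. Fix such an $s$.

Let $\alpha_*(T,\tau)<\gamma\le1$. Take $b=T+a$ and $b'=T+\tau+a$, with $a\in(0,1)$ small enough for Proposition 4.3. That proposition applies with $\rho=1/\epsilon$, centres $s\bar u+u_n$, and any sufficiently small radius $r'$. By Lemma 2.1(b), the resulting pairs lie within $Cr'$ of $s\bar u$ at time $a$, for large $n$. Restarting at that time shows that (1.3) fails with exponent $\gamma$ on every ball about $s\bar u$. ∎

**Remark 5.3 (Stronger Input Norms).** The differences constructed in both proofs are uniformly bounded and holomorphic on a fixed neighbourhood of the observation window. Interpolation gives $\|y\|_{C^\ell([0,T])}\le C_{\ell,\eta}\|y\|_{[0,T]}^{1-\eta}$ for every $\eta\in(0,1)$. So measuring the input in $C^\ell$, as in [1], cannot raise the exponents.

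### 5.3. Consequences for Learning

Let $\mathcal S$ be the set of observed paths on $[0,T]$ issued from $I$. The next result applies to every forecaster, whatever its architecture or training data.

**Corollary 5.4 (Noise and Sensitivity).** *Let $\alpha(I,T,\tau)<\gamma\le1$. There is a sequence $\delta_j\to0$ such that, with $\varepsilon_j=\delta_j^\gamma$, every map $\Psi:C([0,T];PX)\to C([T,T+\tau];PX)$ has the following properties.*

*(a) Its worst-case error under noise of size $\delta_j$ satisfies*

$$\sup_{p\in\mathcal S,\ \|\xi\|_{[0,T]}\le\delta_j}\|\Psi(p+\xi)-\Psi_F^\dagger(p)\|_{[T,T+\tau]}\ge\delta_j^\gamma .$$

*(b) If its noise-free error on $\mathcal S$ is at most $\varepsilon_j$, then its Lipschitz constant is at least $\varepsilon_j^{1-1/\gamma}$.*

*Proof.* Since (1.3) fails, there are $p_j,p_j'\in\mathcal S$ at distance $\delta_j>0$ whose continuations differ by at least $(j+3)\delta_j^\gamma$. Boundedness forces $\delta_j\to0$. For (a), the input $p_j$ is an allowed noisy observation of both paths. For (b), the outputs $\Psi(p_j)$ and $\Psi(p_j')$ differ by at least $\varepsilon_j$. ∎

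Conversely, suppose the observed paths are holomorphic and bounded by $K$ on $\Omega_\rho$. Given data with error $\delta$, choose any holomorphic function bounded by $K$ that fits the data to within $\delta$, and evaluate it on $[T,T+\tau]$. By Proposition 2.2, the error is at most $2K^{1-\alpha_\rho}\delta^{\alpha_\rho}$. This rule uses only $K$, $\rho$ and $\delta$. Its exponent is optimal in the limits taken in Theorems 5.1 and 5.2.

## 6. Conclusions and Future Directions

The existence theory of [1] extends to the Navier–Stokes equations without an observability condition, but the Lipschitz regularity supplied by that condition is lost. In the regimes studied here, the optimal exponent is the one given by analytic continuation, and observing more modes does not change it. These are worst-case statements as the noise tends to zero. The noise level at which they take effect, and the speed of convergence in Theorem 5.1, may depend on $N$.

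Several questions remain open.

1. Our initial conditions range over balls, which may be centred on the global attractor. The unstable pairs need not lie on the attractor, and we do not determine the exponent of the map restricted to it.
2. We do not know whether exceptional forcing amplitudes exist.
3. Outside the setting of Theorem 5.2, the exact exponent for long windows is unknown. This includes the standard tori.
4. For the one-dimensional Kuramoto–Sivashinsky equation studied numerically in [1], the rates produced by quadratic interactions grow like $|l|^4$ and have summable reciprocals. The proof of Theorem 3.5 therefore does not apply, and Lipschitz forecasting for that equation is not excluded.

## Appendix A. Proof of Lemma 3.4

**A counting estimate.** Let $E$ be a fixed integer quadratic polynomial in two or three variables, with nondegenerate quadratic part. We claim that the number of pairs of integer points $x,y$ of size $O(Y)$ with $E(x)=E(y)$ is

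$$O(Y^2\log Y)\ \text{ in two variables},\qquad O(Y^4)\ \text{ in three variables}. \tag{A.1}$$

The map $(x,y)\mapsto(x-y,\nabla E(x)+\nabla E(y))$ is injective, and it sends these pairs to orthogonal integer vectors of size $O(Y)$. Pairs with $x=y$ are within the stated bounds. Otherwise the first vector is one of $O(Y/|g|)$ multiples of a primitive vector $g$.

In two variables, the second vector has $O(Y/|g|)$ possible values. In three variables, it lies in a planar lattice of covolume $|g|$ that contains two independent vectors of length at most $|g|$. It therefore has $O(Y^2/|g|)$ possible values. Summing over $|g|=O(Y)$ proves (A.1).

We also use the Cauchy–Schwarz inequality in the following form. A list of $n_1$ numbers with $n_2$ ordered pairs of equal entries has at least $n_1^2/n_2$ distinct values. We call such pairs *coincidences*, and include the diagonal ones.

**Quadratic rates.** The conditions defining $\mathcal L$ remove only points in finitely many slabs of bounded width. Comparing lattice points with volume gives

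$$\#\{l\in\mathcal L:\lambda_k(l)\le x\}=c_0x^{d/2}+O(x^{(d-1)/2}),\qquad c_0>0. \tag{A.2}$$

Since $H\sim\Lambda^{3/4}$, every block contained in $[\eta\Lambda,\Lambda]$ receives at least

$$c(\eta\Lambda)^{d/2-1}H \tag{A.3}$$

values, counted with multiplicity, once $\Lambda$ is large. The other blocks form a fraction $\eta+o(1)$ of the total.

**Diophantine boxes.** Let $n_i$, $n_i'$ and $k_i$ be the integer coordinates of $l$, $l'$ and $k$. Then

$$\lambda_k(l)-\lambda_k(l')=2\sum_i\beta_i(n_i-n_i')(n_i+n_i'+k_i).$$

Every factor $n_i+n_i'+k_i$ is positive. By the Diophantine condition, distinct $l$ give distinct rates, and those below $\Lambda$ are $\Lambda^{-O(1)}$-separated. Both parts of the lemma follow from (A.2), (A.3) and Lemma 3.2. For $d=3$, the coefficient of $H$ in (A.3) tends to infinity, so any fixed $\mu$ is allowed.

**Standard boxes, part (a).** By (A.1) and (A.2), there are at least $cx/\log x$ distinct rates below $x$. Partial summation proves (a). All rates are integers on these boxes, so the separation in (b) is automatic.

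**Standard box, $d=3$, part (b).** By (A.1), there are $O(\Lambda^2)$ coincidences below $\Lambda$. All but a fraction $\eta$ of the blocks therefore contain $O(\Lambda H/\eta)$ coincidences. By (A.3), each such block in $[\eta\Lambda,\Lambda]$ contains at least $c\eta^2H$ distinct rates.

**Standard box, $d=2$, part (b).** Use Lemma 3.3 with $Y=\lfloor c_1\sqrt{\eta\Lambda}\rfloor$ and $c_1$ small. For $i,\phi\le Y$, the sequence $\lambda_k(i,\phi,j)$, $1\le j\le\sqrt\Lambda$, increases strictly from below $\eta\Lambda$ to above $\Lambda$. Its increments are $O(\sqrt\Lambda)$. Whatever the $\phi_i$, every block in $[\eta\Lambda,\Lambda]$ thus receives values from at least $c\sqrt\eta\,H$ pairs $(i,j)$.

Choose the $\phi_i$ independently and uniformly from $\{1,\dots,Y\}$. Coincidences with the same index $i$ are diagonal, and there are at most $\Lambda$ of them. By (A.1), the expected number of other coincidences is $O(\Lambda^2/Y^2)=O(\Lambda/\eta)$.

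The nonzero polynomial $Z_k$ has $O(\Lambda)$ integer zeros in $[1,\sqrt\Lambda]^3$. So the expected number of pairs with $Z_k(i,\phi_i,j)=0$ is $O(\Lambda/Y)=o(H)$. By Markov's inequality, one choice of the $\phi_i$ satisfies both bounds, up to constants, for all $k\in\mathcal K$.

For that choice, discard the pairs at which $Z_k$ vanishes. All but a fraction $\eta$ of the blocks contain $O(H/\eta^2)$ coincidences. Each such block in $[\eta\Lambda,\Lambda]$ contains at least $c\eta^3H$ distinct rates. ∎
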